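\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\ts}{\theta_G^*}
\newcommand{\te}{\widetilde\theta_G}
\newcommand{\pe}{\mathtt{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\diamondsuit_G}

\title{Fisher and Wilks expansions for the penalized MLE:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Spokoiny's finite sample Fisher and Wilks expansions for a quadratically penalized maximum likelihood estimator. The model may be misspecified, the log-likelihood need not be concave, and the noise may be sub-exponential. One inequality for the norm of a random vector controls both the score and the increments of the gradient. A weighted union bound over the binary digits of the parameter makes this control uniform. The remainder comes out directly in terms of traces, so no covering numbers have to be evaluated. The original entropy form of the remainder follows from the same inequality. The original statement needs some corrections of scaling, which we spell out.
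\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10. Secondary 62F25, 60E15.

\noindent\emph{Keywords:} quadratic penalty, effective dimension, Fisher and Wilks expansions.

\section{Introduction}

The theorems of Fisher and Wilks describe a maximum likelihood estimator (MLE) through one random vector, the normalized score. The standardized estimation error is close to this vector, and twice the maximized log-likelihood ratio is close to its squared norm. Building on \citet{S12}, \citet{S17} established both facts for a quadratically penalized MLE. We cite the latter paper as [S] and follow the numbering of its arXiv version. Its bounds hold for \emph{finite samples}, allow for \emph{model misspecification}, and involve an \emph{effective dimension} in place of the number of parameters. Most of the proof lies in some thirty pages of appendices on quadratic forms and random processes. Our aim is to replace these by two short arguments.

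One way to shorten the proof is to assume more. \citet{S22,S24} takes the stochastic part of the log-likelihood to be linear in the parameter, so that no random process has to be bounded. \citet{OB21} work with self-concordant losses, and \citet{K18} gives deterministic expansions under smoothness conditions on the observed criterion. We make none of these assumptions.

Another way is to quote the theory of generic chaining. The tail bounds of \citet{D15} reduce the problem to Talagrand's functionals of an ellipsoid, and evaluating those is a theorem in its own right. See \citet[Section 15.6]{LT91}, \citet[Section 4.1]{T14}, \citet[Proposition 3.1]{vH18}, and the recent blockwise construction of \citet{Z26}. We use none of these results, but the order of our uniform bound is the one they predict, and we do not claim it as new.

\medskip
The set-up is as follows. Let $L(\theta)$ be a quasi log-likelihood on a convex set $\Theta\subseteq\R^p$, and let $G$ be a symmetric matrix. Define
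\[
L_G(\theta)\eqdef L(\theta)-\tfrac12\|G\theta\|^2,\qquad
\te\eqdef\operatorname*{argmax}_{\Theta}L_G,\qquad
\ts\eqdef\operatorname*{argmax}_{\Theta}\E L_G .
\]
The stochastic component, the information matrix and the normalized score are
\[
\zeta\eqdef L-\E L,\qquad D_G^2\eqdef-\nabla^2\E L_G(\ts),\qquad
\xi_G\eqdef D_G^{-1}\nabla\zeta(\ts).
\]
The main result of [S], its Theorems 2.2 and 2.3, bounds the errors in
\[
D_G(\te-\ts)\approx\xi_G,\qquad 2L_G(\te)-2L_G(\ts)\approx\|\xi_G\|^2 .
\]
As in [S], we derive both from a uniform linear approximation of $\nabla L_G$. The difference lies in how this approximation is obtained.

The first ingredient is a bound for the \emph{norm of a random vector}. It uses a Gaussian mixture of moment generating functions, as in \citet{HKZ12}, truncated as in [S], with the exponent calculation of \citet{LM00}. The mixture increases along rays, a fact also behind the trimming in \citet{S23}. Both [S] and \citet{S23} go on to sum over slices of large values of the norm. We show that a single use of Markov's inequality suffices, and that a rescaling covers the sub-exponential zone.

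The second ingredient is an \emph{explicit chain}. We weight the coordinates of the parameter, reveal their binary digits level by level, and apply the first bound to each increment. This replaces the general chaining theorem, the bivariate process and the entropy of ellipsoids in [S]. A weighted union bound along a chain is the classical idea behind majorizing measures; see \citet{CR23} for its reading in terms of codes. We have not met the particular chain and weights used here elsewhere.

The statement printed in [S] cannot be taken literally. In particular, its condition on the concentration radius lacks a factor, and without that factor the conclusion is false. Remark~\ref{R:corr} lists the corrections and gives a counterexample.

Section~\ref{S:main} states and proves the expansions, and Section~\ref{S:iid} illustrates them for i.i.d.\ data. Appendices~\ref{S:A} and~\ref{S:B} prove the two probability bounds.

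\section{Fisher and Wilks Theorems for the penalized MLE}\label{S:main}

\subsection{Effective dimension}

The conditions below involve symmetric matrices $V\ne0$ and $V_2>0$, which normalize the gradient and the Hessian of $\zeta$. They also involve constants $\nu_0\ge1$, $\omega>0$ and $g_0,g\in(0,\infty]$. Set
\[
B_G\eqdef D_G^{-1}V^2D_G^{-1},\qquad \pe_G\eqdef\tr B_G,\qquad\lambda_G\eqdef\|B_G\|_{\op}.
\]
The number $\pe_G$ is the \emph{effective dimension}. For the Hessian, define $\fa$ and $A>0$ by
\[
\fa\eqdef\|V_2D_G^{-1}\|_{\op},\qquad A^2\eqdef\fa^{-2}D_G^{-1}V_2^2D_G^{-1},\qquad\pe_A\eqdef\tr A^2 .
\]
Then $\|A\|_{\op}=1$, and $\fa$ is the best constant in the identifiability condition $V_2^2\le\fa_G^2D_G^2$ of [S]. If $V_2=V$, then $\fa^2=\lambda_G$ and $\pe_A=\pe_G/\lambda_G$. For $x>0$ put
\begin{align}
z_G(x)&\eqdef\nu_0\Bigl(\pe_G+2\sqrt{x\tr B_G^2}+2\lambda_Gx\Bigr)^{1/2}
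\max\Bigl\{1,\frac{\sqrt{4\pe_G/\lambda_G+2x}}{g_0}\Bigr\},\label{zG}\\
\zz(x)&\eqdef49\,q+4\sqrt x+5x/g,\qquad q^2\eqdef\pe_A+(\tr A)^2/g^2 .\label{zz}
\end{align}
Terms divided by $g$ are zero if $g=\infty$.

All results of this section also hold with $\zz$ replaced by the function $\zz_e$ of Theorem~\ref{T:ent}. That function is at most $\sqrt8\,\zz_{\mathbb H}$, the entropy factor in the remainder of [S].

\subsection{Conditions}

Fix $r_G>0$ and write
\[
\Theta_{0,G}(r)\eqdef\{\theta\in\Theta:\|D_G(\theta-\ts)\|\le r\}.
\]
As in [S], the functions $L$ and $\E L$ are twice differentiable, $D_G>0$, the maximizers exist, and the first order conditions hold. By the latter we mean that $\nabla\E L_G(\ts)=0$, and that $\nabla L_G(\te)=0$ whenever $\te\in\Theta_{0,G}(r_G)$. This is automatic for open $\Theta$.

\begin{description}
\item[$(\mathcal L_0G)$] For all $\theta\in\Theta_{0,G}(r_G)$,
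\[
\|D_G^{-1}\nabla^2\E L_G(\theta)D_G^{-1}+I\|_{\op}\le\delta_G(r_G).
\]
\item[$(E_0G)$] Whenever $\|V\gamma\|\le g_0$,
\[
\log\E\exp\{\gamma^\top\nabla\zeta(\ts)\}\le\nu_0^2\|V\gamma\|^2/2 .
\]
\item[$(E_2G)$] For all $\theta\in\Theta$, whenever $\lambda=\|V_2\gamma_1\|\,\|V_2\gamma_2\|\le g$,
\[
\log\E\exp\{\omega^{-1}\gamma_1^\top\nabla^2\zeta(\theta)\gamma_2\}\le\nu_0^2\lambda^2/2 .
\]
\item[$(\mathcal LG)$] For all $\theta\in\Theta$ with $r=\|D_G(\theta-\ts)\|>r_G$,
\[
2\E L_G(\ts)-2\E L_G(\theta)\ge b_G(r)\,r^2 .
\]
\end{description}

We take $g$ constant, as [S] does. If $(E_2G)$ holds on each $\Theta_{0,G}(r)$ with a nonincreasing $g(r)$, the proofs apply with $g(2r)$ in \eqref{radius} and $g(r_G)$ in \eqref{err}.

\subsection{Concentration of the estimator}

\begin{theorem}\label{T:conc}
Suppose $(E_0G)$, $(E_2G)$ and $(\mathcal LG)$. Let every radius $r>r_G$ attained in $\Theta$ satisfy
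\begin{equation}\label{radius}
b_G(r)\,r\ge2\{z_G(x)+\varrho_G(r,x)\},\qquad
\varrho_G(r,x)\eqdef2\nu_0\,\fa^2\omega\,r\,\zz\bigl(x+\log(2r/r_G)\bigr).
\end{equation}
Then $\te\in\Theta_{0,G}(r_G)$ on an event $\Omega(x)$ of probability at least $1-4e^{-x}$.
\end{theorem}

\begin{proof}
Write $\theta=\ts+D_G^{-1}u$, let $U(r)$ be the set of $u$ with $\theta\in\Theta_{0,G}(r)$, and put
\[
S(u)\eqdef D_G^{-1}\{\nabla\zeta(\theta)-\nabla\zeta(\ts)\}.
\]
With $\gamma_1=D_G^{-1}\gamma$, $\gamma_2=D_G^{-1}(u-u')$ and $\theta_t=\theta'+t(\theta-\theta')$,
\[
\gamma^\top\{S(u)-S(u')\}=\int_0^1\gamma_1^\top\nabla^2\zeta(\theta_t)\gamma_2\,dt,\qquad
\|V_2\gamma_1\|\,\|V_2\gamma_2\|=\fa^2\|A\gamma\|\,\|A(u-u')\|.
\]
By Jensen's inequality in $t$, by $(E_2G)$, and since $\nu_0\ge1$, the process $\Y(u)=S(ru)/(\nu_0\fa^2\omega r)$ on $r^{-1}U(r)$ satisfies \eqref{incr}. Apply Theorem~\ref{T:dig} with $r=r_i=2^ir_G$. For each $i\ge0$,
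\begin{equation}\label{grad}
\sup_{u\in U(r_i)}\|S(u)\|\le\nu_0\,\fa^2\omega\,r_i\,\zz(x+i\log2)
\end{equation}
fails with probability at most $2^{-i-1}e^{-x}$.

By $(E_0G)$, Theorem~\ref{T:norm} applies to $\xi_G/(\nu_0\sqrt{\lambda_G})$ with $B=B_G/\lambda_G$ and $g_0$ in place of $g$. Hence $\P(\|\xi_G\|>z_G(x))\le3e^{-x}$. Let $\Omega(x)$ be the event on which $\|\xi_G\|\le z_G(x)$ and \eqref{grad} holds for all $i$. Its probability is at least $1-4e^{-x}$.

Now let $r=\|u\|>r_G$ and choose $i$ with $r\le r_i<2r$. On $\Omega(x)$,
\[
\zeta(\theta)-\zeta(\ts)=\xi_G^\top u+\int_0^1u^\top S(tu)\,dt
<r\{z_G(x)+\varrho_G(r,x)\}\le b_G(r)r^2/2 .
\]
By $(\mathcal LG)$ this gives $L_G(\theta)<L_G(\ts)$, so $\theta$ is not a maximizer.
\end{proof}

\subsection{The two expansions}

The error in both expansions is governed by
\begin{equation}\label{err}
\err(x)\eqdef\bigl\{\delta_G(r_G)+\nu_0\,\fa^2\omega\,\zz(x)\bigr\}\,r_G .
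\end{equation}

\begin{theorem}[Fisher]\label{T:F}
Suppose $(\mathcal L_0G)$ and the conditions of Theorem~\ref{T:conc}. On the same event $\Omega(x)$, of probability at least $1-4e^{-x}$,
\[
\bigl\|D_G(\te-\ts)-\xi_G\bigr\|\le\err(x).
\]
\end{theorem}

\begin{theorem}[Wilks]\label{T:W}
Under the same conditions and on the same event,
\begin{align*}
\bigl|2L_G(\te)-2L_G(\ts)-\|\xi_G\|^2\bigr|&\le2r_G\,\err(x)+\err^2(x),\\
\Bigl|\sqrt{2L_G(\te)-2L_G(\ts)}-\|\xi_G\|\Bigr|&\le3\,\err(x).
\end{align*}
\end{theorem}

\begin{remark}
The proofs use only the inclusion $\te\in\Theta_{0,G}(r_G)$ and \eqref{grad} for $i=0$. So under $(\mathcal L_0G)$ and $(E_2G)$ alone, all three bounds hold with probability at least
\[
1-\tfrac12e^{-x}-\P\bigl(\te\notin\Theta_{0,G}(r_G)\bigr).
\]
Any other condition that ensures concentration can therefore replace \eqref{radius}.
\end{remark}

\begin{remark}[Comparison with {[S]}]\label{R:corr}
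With $\zz=\zz_e$, these are Theorems 2.2 and 2.3 of [S], where the exceptional probabilities are $4e^{-x}$ and $5e^{-x}$. Remark~\ref{R:z} and Theorem~\ref{T:ent} compare the quantile functions. The following corrections have been made.

(a) The remainder in [S] contains $\fa_G\omega$ where we have $\fa^2\omega$. The two agree in the normalization $\fa_G=\fa=1$. In general the square is needed: replacing $(V_2,\omega,\fa_G)$ by $(cV_2,\omega/c^2,c\fa_G)$ with $c\to\infty$ preserves $(E_2G)$, identifiability and $A$, but sends $\fa_G\omega$ to zero.

(b) Condition $(\mathcal LG)$ is printed in [S] with $V_2$ in place of $D_G$; we state the form used in its proof. The score quantile needs the factor $\nu_0$, which equals one in [S, Appendix A].

(c) Condition [S, (2.5)] has $\varrho_G=\nu_0\fa_G\omega\,\zz_{\mathbb H}(x+\log(2r/r_G))$, with no factor $r$. This is not sufficient. Take $\Theta=[-M,M]$, $G=0$ and $L(\theta)=\eps\theta^2-\theta^2/2$, where $\eps$ is a fair random sign. Up to an additive constant, this is the log-likelihood of a misspecified model on three points. All conditions hold with
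\[
D_G=V=V_2=\nu_0=\fa_G=b_G=1,\qquad\omega=2,\qquad\delta_G=0,\qquad g_0=g=\infty .
\]
For $x=3$, the printed condition holds with some $r_G$ that does not depend on $M$. Yet $\xi_G=0$, and $|\te|=M$ with probability $1/2>4e^{-3}$. For large $M$, both concentration and the Fisher expansion fail. Condition \eqref{radius} supplies the missing factor.
\end{remark}

\begin{remark}
No constant depends on $p$. The proofs also apply when $u$ ranges over a convex subset of $\ell_2$, provided the traces involved are finite. Theorem~\ref{T:norm} extends to $\ell_2$ through finite-dimensional projections, and Appendix~\ref{S:B} needs no change.
\end{remark}

\subsection{Proofs of the expansions}

We work on $\Omega(x)$ and write $\diamondsuit=\err(x)$. Define $F$ and $R$ by
\[
F(u)\eqdef L_G(\theta)-L_G(\ts)=\xi_G^\top u-\tfrac12\|u\|^2+R(u).
\]
Then $R(0)=0$ and
\[
\nabla R(u)=S(u)+\{D_G^{-1}\nabla\E L_G(\theta)+u\}.
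\]
The term in braces vanishes at zero, and by $(\mathcal L_0G)$ its derivative has norm at most $\delta_G(r_G)$ on $U(r_G)$. Together with \eqref{grad} for $i=0$, this gives
\[
\|\nabla R(u)\|\le\diamondsuit,\qquad|R(u)|\le\diamondsuit\|u\|,\qquad u\in U(r_G).
\]

The point $\tilde u=D_G(\te-\ts)$ lies in $U(r_G)$ and satisfies $\nabla F(\tilde u)=0$. Thus $\tilde u-\xi_G=\nabla R(\tilde u)$, which proves Theorem~\ref{T:F}. Completing the square,
\[
\bigl|2F(\tilde u)-\|\xi_G\|^2\bigr|=\bigl|2R(\tilde u)-\|\tilde u-\xi_G\|^2\bigr|
\le2\diamondsuit\|\tilde u\|+\diamondsuit^2 .
\]
The first bound of Theorem~\ref{T:W} follows from $\|\tilde u\|\le r_G$. Since also $\|\tilde u\|\le\|\xi_G\|+\diamondsuit$, the right side is at most $2\diamondsuit\|\xi_G\|+3\diamondsuit^2$. If $\sqrt{2F(\tilde u)}+\|\xi_G\|\le3\diamondsuit$, the second bound is trivial. Otherwise, divide by this sum. \qed

\section{Example: the i.i.d.\ case}\label{S:iid}

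Let $L$ be a sum of $n$ i.i.d.\ terms, each satisfying $(E_0G)$ and $(E_2G)$ with the matrix $v_0$ and the constants $\nu_0$, $\omega^*$, $g_1$. By independence, $L$ satisfies them with
\[
V=V_2=\sqrt n\,v_0,\qquad\omega=\omega^*/\sqrt n,\qquad g_0=g=g_1\sqrt n .
\]
Suppose that $\lambda_G$, $\nu_0$, $\omega^*$, $g_1$ are of order one, that $b_G(r)\ge b>0$, and that $\delta_G(r)\le Cr/\sqrt n$. Suppose also that $\tr A\le C\sqrt{n\pe_A}$; by the Cauchy--Schwarz inequality this holds whenever $p\le n$. Finally, let $\pe_G+x\le cn$ and $\Theta=\Theta_{0,G}(e^{cn})$ for a small constant $c$.

Then $z_G(x)$ and $\zz(x)$ are at most $C\sqrt{\pe_G+x}$, and $\varrho_G(r,x)\le br/4$ for $r>r_G\ge2$. Hence \eqref{radius} holds with $r_G=C\sqrt{\pe_G+x}$, and
\[
\err(x)\le C\,\frac{\pe_G+x}{\sqrt n},\qquad
r_G\,\err(x)\le C\sqrt{\frac{(\pe_G+x)^3}{n}} .
\]
We recover the requirements of [S]: $\pe_G^2/n$ small for the Fisher expansion, and $\pe_G^3/n$ small for the Wilks expansion.

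\appendix

\section{A deviation bound for quadratic forms}\label{S:A}

Let $0\le B\le I$ be a nonzero matrix. With $\pe=\tr B$ and $v^2=\tr B^2$, define
\[
z_0^2=z_0^2(x)\eqdef\pe+2v\sqrt x+2x,\qquad\rho^2\eqdef4\pe+2x .
\]
Since $2v\sqrt x\le2\sqrt{\pe x}\le2\pe+x/2$, we have $z_0\le\frac{\sqrt5}2\rho$.

\begin{theorem}\label{T:norm}
Let a random vector $\eta$ satisfy $\log\E e^{\gamma^\top\eta}\le\gamma^\top B\gamma/2$ whenever $\gamma^\top B\gamma\le g^2$. Then for every $x>0$,
\[
\P\bigl(\|\eta\|>z_0\max\{1,\rho/g\}\bigr)\le3e^{-x}.
\]
\end{theorem}

\begin{proof}
For $t\ge1$, the vector $\eta/t$ satisfies the hypothesis with $tg$ in place of $g$. Taking $t=\max\{1,\rho/g\}$, we may assume $\rho\le g$. Put $\mu=2\sqrt x/(2\sqrt x+v)$. Direct substitution gives
\begin{equation}\label{mu}
\frac{\mu\pe}2+\frac{\mu^2v^2}{4(1-\mu)}=\frac{\mu z_0^2}2-x,\qquad\mu^2z_0^2\le\pe+2x .
\end{equation}
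Let $Z\sim\mathcal N(0,\mu I)$ be independent of $\eta$, and define
\[
\Phi(y)\eqdef\E\bigl[e^{Z^\top y}\,\mathbf 1(Z^\top BZ\le g^2)\bigr].
\]
By the hypothesis, the inequality $-\log(1-s)\le s+s^2/(2-2s)$ for $0\le s<1$, and \eqref{mu},
\[
\E\Phi(\eta)\le\E e^{Z^\top BZ/2}=\det(I-\mu B)^{-1/2}\le e^{\mu z_0^2/2-x}.
\]
For $\|y\|=z_0$, a shift of the Gaussian measure gives
\[
\Phi(y)=e^{\mu z_0^2/2}\,\P\bigl\{(Z+\mu y)^\top B(Z+\mu y)\le g^2\bigr\}.
\]
By \eqref{mu} and $4\pe+2x\le g^2$, the last event contains $\{Z^\top BZ\le3\pe,\ Z^\top By\le0\}$. By symmetry and Markov's inequality, its probability is at least $\frac12\cdot\frac23$.

The function $\Phi$ is convex and even, so it is nondecreasing along rays from the origin. Therefore $\Phi(y)\ge e^{\mu z_0^2/2}/3$ for \emph{all} $\|y\|\ge z_0$. Markov's inequality for $\Phi(\eta)$ completes the proof.
\end{proof}

\begin{remark}\label{R:z}
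Our quantile is at most the quantile of [S, (A.19)]. There $\sqrt\pe\le0.3g$, and we normalize $\|B\|_{\op}=1$. That quantile equals $z_0(x)$ up to $x_c=g^2/4$ and then grows with slope $2/g_c$, where $g_c=1/z_0'(x_c)$.

For $x\le x_c$ we have $\rho<g$, so the two coincide. Beyond $x_c$, concavity of $z_0$ gives $z_0'\le1/g_c$. Where $\rho\ge g$, our quantile $z_0\rho/g$ is also concave, and its slope at $\rho=g$ is
\[
z_0'+z_0/g^2\le1/g_c+\sqrt5/(2g)\le2/g_c .
\]
The last step uses $g_c^2\le\pe+2x_c\le0.59g^2$, which is \eqref{mu} at $x_c$ because $z_0'=1/(\mu z_0)$.
\end{remark}

\section{Deviation bounds for vector processes}\label{S:B}

Let $A>0$ with $\|A\|_{\op}=1$, and let $K$ be a convex subset of the unit ball with $0\in K$. Let $\Y$ be a continuous $\R^p$-valued process on $K$ with $\Y(0)=0$, such that
\begin{equation}\label{incr}
\log\E\exp\bigl\{\gamma^\top(\Y(u)-\Y(u'))\bigr\}\le\lambda^2/2
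\quad\text{whenever }\lambda=\|A\gamma\|\,\|A(u-u')\|\le g .
\end{equation}

\subsection{A single increment}

In bounding $\sup_K\|\Y\|$, we may assume that $\Y$ is defined on the whole space. Indeed, by continuity and a monotone limit, it suffices to treat a polytope $K$. The nearest point map $\Pi$ onto $K$ for the norm $\|A\cdot\|$ is $1$-Lipschitz in that norm. Hence $\Y\circ\Pi$ extends $\Y$, is continuous in that norm, and satisfies \eqref{incr}.

Write $\pe=\pe_A=\tr A^2\ge1$ and $d=\|A(u-u')\|$. Theorem~\ref{T:norm}, applied to $(\Y(u)-\Y(u'))/d$ with $B=A^2$, gives for all $t>0$
\begin{equation}\label{link}
\P\Bigl(\|\Y(u)-\Y(u')\|>\tfrac{\sqrt5}2\,d\,\max\{\rho,\rho^2/g\}\Bigr)\le3e^{-t},
\qquad\rho^2=4\pe+2t .
\end{equation}

\subsection{Chaining along binary digits}

\begin{theorem}\label{T:dig}
For every $x>0$, with $\zz$ from \eqref{zz},
\[
\P\bigl(\sup\nolimits_{K}\|\Y\|>\zz(x)\bigr)\le e^{-x}/2 .
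\]
\end{theorem}

\begin{proof}
Choose a basis in which $A=\operatorname{diag}(a_j)$, and put
\[
w_j^2=a_j^2+a_j\tr A/g^2,\qquad h=\min\{q,g\},\qquad\eps_k=2^{-k}/h,\quad k\ge0 .
\]
Then $\sum_jw_j^2=q^2$. Also $\pe\le qh$, because $\pe\le q^2$ and, for finite $g$, $\pe\le\tr A\le qg$.

\emph{The chain.} For $\|u\|\le1$, let $m_{kj}$ be $w_ju_j/\eps_k$ rounded towards zero to an integer. Set $u^{(k)}_j=\eps_km_{kj}/w_j$ and $u^{(-1)}=0$. The points $u^{(k)}$ lie in the unit ball and converge to $u$. The vector $m_k=(m_{kj})_j$ determines both $u^{(k)}$ and $u^{(k-1)}$.

For $k\ge1$, the $j$th coordinate of $u^{(k)}-u^{(k-1)}$ is $\pm\eps_k/w_j$ if the $k$th binary digit of $hw_j|u_j|$ is one, and zero otherwise. If $n_k$ counts these ones, then
\[
\sum_{k\ge1}\eps_kn_k\le\sum_jw_j|u_j|\le q .
\]
Let $d_k=\|A(u^{(k)}-u^{(k-1)})\|$, so that $d_0\le1$. Since $a_j\le w_j$ and $\sum_ja_j^2/w_j^2\le g^2$, we have $d_k^2\le\eps_k^2\min\{n_k,g^2\}$ for $k\ge1$. Consequently
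\begin{equation}\label{dk}
d_k\le g\eps_k\quad(k\ge0),\qquad\sum_{k\ge0}2^kd_k^2\le2 .
\end{equation}
For the second bound, use $d_k\le2^{-k}$ if $h=g$, and $2^kd_k^2\le\eps_kn_k/q$ for $k\ge1$ if $h=q$. By the Cauchy--Schwarz inequality, it implies $\sum_kd_k\le2$.

\emph{The weights.} With $\sigma_j=w_j^2/q$, the formula
\[
P_k(m)=\prod_j\tanh\Bigl(\frac{\eps_k}{2\sigma_j}\Bigr)\,e^{-\eps_k|m_j|/\sigma_j}
\]
defines a probability distribution on integer vectors $m$. Put $t_k=-\log P_k(m_k)$. The number $\eps_k|m_{kj}|$ is at most $w_j|u_j|$, and it vanishes when $\eps_k>w_j|u_j|$. Hence $\sum_k\eps_k^2|m_{kj}|\le2w_j^2u_j^2$. By monotonicity,
\[
\sum_k\eps_k\log\coth\frac{\eps_k}{2\sigma_j}\le2\int_0^\infty\log\coth\frac{s}{2\sigma_j}\,ds=\frac{\pi^2\sigma_j}2 .
\]
Summing over $j$, we obtain
\begin{equation}\label{tk}
\sum_k\eps_kt_k\le\sum_j\Bigl(\frac{2w_j^2u_j^2}{\sigma_j}+\frac{\pi^2\sigma_j}2\Bigr)\le7q .
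\end{equation}

\emph{The union bound.} For every $k$ and every possible value of $m_k$, apply \eqref{link} to the pair $u^{(k)},u^{(k-1)}$ with $t=x+t_k+\log(12\cdot2^k)$. The failure probabilities add up to at most
\[
3e^{-x}\sum_{k\ge0}\frac{2^{-k}}{12}\sum_mP_k(m)=\frac{e^{-x}}2 .
\]
Outside this event, for all $u$ in the unit ball simultaneously,
\[
\|\Y(u)\|\le\frac{\sqrt5}2\sum_kd_k\Bigl(\rho_k+\frac{\rho_k^2}g\Bigr),\qquad
\rho_k^2=2x+s_k,\quad s_k=4\pe+2t_k+2\log(12\cdot2^k).
\]
By \eqref{tk} and $1\le\pe\le qh$,
\[
\sum_k\eps_ks_k\le(8\pe+4\log24)/h+14q\le35q .
\]
Now \eqref{dk} and the Cauchy--Schwarz inequality give
\[
\sum_kd_k\rho_k\le\Bigl(2\sum_k2^{-k}\rho_k^2\Bigr)^{1/2}\le\sqrt{8x+70q^2},\qquad
\sum_k\frac{d_k\rho_k^2}g\le\frac{4x}g+35q .
\]
The sum of these two bounds, multiplied by $\sqrt5/2$, is at most $\zz(x)$.
\end{proof}

\subsection{The entropy form of the remainder}

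This section serves only to match the constants of [S]. Let $N_k$ be the size of a $2^{-k}$-net of the ellipsoid $\mathcal E=\{Au:\|u\|\le1\}$, the net for $k=0$ being $\{0\}$. Put
\[
Q_1=3\sqrt\pe+\sum_{k\ge1}2^{-k}\sqrt{2\log(2N_k)},\qquad
Q_2=9\pe+\sum_{k\ge1}2^{-k+1}\log(2N_k).
\]
These are the quantities of [S, Section B.8], where the constants $3$ and $9$ are left unspecified. By [S, (B.2)], $\zz_{\mathbb H}(x)$ is any of
\begin{enumerate}
\item[(i)] $2Q_1+\sqrt{8x}+2g^{-1}(g^{-2}x+1)Q_2$, for $x\le g^2$;
\item[(ii)] $2\sqrt{Q_2+2x}$, for $Q_2+2x\le g^2$;
\item[(iii)] $(Q_2+2x)/g+g$, for $Q_2+2x>g^2$.
\end{enumerate}
The restriction in (i) is not printed in [S], but the rule cannot hold for all $x$. For large $g$, its limiting slope $2Q_2/g^3$ is far below the slope $1/(2g)$ of the quantiles of a Laplace variable permitted by \eqref{incr}.

\begin{theorem}\label{T:ent}
Theorem~\ref{T:dig} holds with $\zz$ replaced by
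\[
\zz_e(x)\eqdef\sqrt5\sum_{k\ge1}2^{-k}\max\{\rho_k,\rho_k^2/g\},\qquad
\rho_k^2=4\pe+2x+2\log(6\cdot2^kN_k).
\]
Moreover, $\zz_e(x)\le\sqrt8\,\zz_{\mathbb H}(x)$ in each of the three cases.
\end{theorem}

\begin{proof}
Join each point of the $k$th net to a point of the previous net at distance at most $2^{-k+1}$. Apply \eqref{link} to each such pair with $t=x+\log(6\cdot2^kN_k)$. The failure probabilities add up to $e^{-x}/2$ at most. Outside this event, $\|\Y(u)\|\le\zz_e(x)$ whenever $Au$ is a net point, and by continuity on the whole ball.

Since $\sum_k2^{-k}\cdot2\log(3\cdot2^k)=2\log12\le5\pe$, we have
\[
\sum_k2^{-k}\rho_k^2\le Q_2+2x,\qquad
\sum_k2^{-k}\rho_k\le\min\bigl\{Q_1+\sqrt{2x},\sqrt{Q_2+2x}\bigr\}.
\]
The inequality $\max\{\rho,\rho^2/g\}\le\min\{\rho,g/4\}+\rho^2/g$ then yields
\[
\zz_e(x)\le\sqrt5\Bigl(\min\bigl\{Q_1+\sqrt{2x},\ \sqrt{Q_2+2x},\ g/4\bigr\}+\frac{Q_2+2x}g\Bigr).
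\]
The three entries of the minimum give cases (i), (ii) and (iii) in turn. In case (i), use $x/g\le\sqrt x$ and $\sqrt5(\sqrt2+2)<8$.
\end{proof}

\begin{remark}
The term $\tr A/g$ in \eqref{zz} is already present in the entropy form. Comparing volumes gives $N_k\ge\prod_j\max\{1,2^ka_j\}$. Keeping for each $j$ the level $k$ with $2\le2^ka_j<4$, we get $Q_2\ge\tr A/3$. Thus the condition on $\tr A$ in Section~\ref{S:iid}, though not listed in [S], is also needed to bound its remainder. For $g=\infty$, Theorem~\ref{T:dig} involves only $\pe_A$, without the logarithmic weights in the general estimate of [S, Section B.4].
\end{remark}

\end{document}
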